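# Black-box complexity of mass-preconditioned time integration for electromagnetic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit Galerkin schemes for Maxwell's equations, in particular those based on multi-patch splines, solve mass systems by preconditioned iteration at every time step. We determine how many matrix and preconditioner applications a whole simulation needs. Let $\kappa\ge2$ bound the condition number of the preconditioned mass matrix, let $\omega$ bound the discrete frequencies, and let $T$ be the final time. Suppose that the initial field has frequencies at most $\lambda\le\omega$, up to a sufficiently small tolerance $\delta$. If $\log(\omega T)\le\log(1/\delta)\le\lambda T$, the optimal number of applications for accuracy $2\delta$ is, up to absolute constants,
$$\sqrt\kappa\;T\,\bigl(\omega+\lambda\log(1/\delta)\bigr).$$
Optimality is meant in the worst case over source-free systems of any size with the block structure of Maxwell's equations. It holds among deterministic algorithms in exact arithmetic that access the matrices only through products with vectors. For general data, therefore, no warm start or recycling strategy improves on independent solves by more than a constant factor. For $\lambda\le\omega/\log(1/\delta)$, a new time-marching scheme makes the number of applications independent of the tolerance.

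## 1 Introduction

We consider Maxwell's equations for the electric and magnetic 1-forms in a bounded three-dimensional domain,
$$\partial_t(\star_\epsilon\mathrm E)=\mathrm d\mathrm H-\mathrm J,\qquad \partial_t(\star_\mu\mathrm H)=-\mathrm d\mathrm E, \tag{1.1}$$
where the Hodge operators contain the permittivity and the permeability, and $\mathrm J$ is the current. A Galerkin discretization turns these operators into mass matrices. For the spline spaces of isogeometric analysis the mass matrices are not diagonal, so even an explicit scheme has to solve linear systems at every step [2].

Kapidani, Loli, Sangalli, Tani and Vázquez [1], extending [3], constructed preconditioners for the mass matrices of spline 1-forms on multi-patch domains, with a condition number $\kappa$ independent of the mesh size. Other recent mass preconditioners are analyzed in [4, 5]. These results control the cost of one solve, which is $\mathcal O(\sqrt\kappa\log(1/\delta))$ iterations for a tolerance $\delta$. A simulation up to time $T$ takes about $\omega T$ steps, where $\omega$ is the largest discrete frequency. The total is of order
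$$\sqrt\kappa\;\omega T\,\log(1/\delta). \tag{1.2}$$

All these systems have the same matrix, and their right-hand sides are related, so it is natural to ask whether (1.2) can be reduced. Incomplete iteration with extrapolated initial guesses was analyzed in [6] for parabolic problems and in [7, 8] for hyperbolic ones, for schemes of fixed order. Projection onto previous solutions [9] and Krylov recycling [10] have the same purpose. Other approaches use deferred correction [11] or change the spatial discretization [12, 13]. In the opposite direction, Nemirovsky [14] proved that Krylov methods are optimal for a single linear system. To our knowledge, the optimal cost of the whole evolution was not known, and no lower bound contained the product of $T$ and $\log(1/\delta)$.

In this paper we determine this cost for deterministic algorithms that use the matrices and the preconditioner as black boxes, in exact arithmetic and in the worst case over all source-free systems of the form (2.1) below. Assume that the part of the initial field with frequencies above $\lambda$ has relative size at most $\delta$. For $\kappa\ge2$, small $\delta$, and $\log(\omega T)\le\log(1/\delta)\le\lambda T$, the optimal number of applications is of exact order
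$$\sqrt\kappa\;\omega T\;+\;\sqrt\kappa\;\lambda T\,\log(1/\delta). \tag{1.3}$$
The logarithm is thus paid once per oscillation of the signal, rather than once per time step. Taking $\lambda=\omega$ shows that (1.2) is optimal for general data. Taking $\lambda\le\omega/\log(1/\delta)$ shows that, for well resolved signals, accuracy requires no additional applications. For the spline formulations of [1] on quasi-uniform meshes and solutions that are smooth in time, $\mathcal O(h^{-1})$ applications give any algebraic order of accuracy in time.

The upper bound comes from a scheme with a fixed number of inner iterations per step. Its initial guesses are exponentially accurate in the signal band, a dissipative term absorbs their error outside the band, and the resulting distortion of frequencies is undone afterwards. These ingredients are related to noise shaping in sigma-delta quantization [15], to convolution quadrature [16], and to time-dispersion transforms [17]. For the lower bound we hide about $\lambda T$ independent inversions of one mass in a single evolution. A determinant inequality, in the spirit of Bode's sensitivity integral [18], then shows that their costs add up.

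The paper is organized as follows. Section 2 introduces the semi-discrete problem and the cost model. Section 3 presents and analyzes the time-marching scheme. Section 4 proves the lower bounds and (1.3), and Section 5 contains concluding remarks.

## 2 Semi-discrete formulations and cost model

Throughout, $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

### 2.1 Matrix formulation

We consider systems of the form
$$\mathbf M\mathbf u'=\mathbf S\mathbf u+\mathbf f,\qquad \mathbf u(0)=\mathbf u_0,\qquad
\mathbf u=\begin{bmatrix}\mathbf e\\ \mathbf h\end{bmatrix},\quad
\mathbf M=\begin{bmatrix}\mathbf M_1&\mathbf 0\\ \mathbf 0&\mathbf M_2\end{bmatrix},\quad
\mathbf S=\begin{bmatrix}\mathbf 0&\mathbf C^\top\\ -\mathbf C&\mathbf 0\end{bmatrix}, \tag{2.1}$$
where all matrices are real and $\mathbf M$ is symmetric positive definite. The continuous Galerkin formulation and the central flux discontinuous Galerkin formulation of [1] have this form, with $\mathbf M_1=\mathbf M_\epsilon$ and $\mathbf M_2=\widetilde{\mathbf M}_\mu$.

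For real or complex vectors we write $\|\mathbf x\|=(\mathbf x^*\mathbf M\mathbf x)^{1/2}$ for the energy norm, $\|\mathbf x\|_*=(\mathbf x^*\mathbf M^{-1}\mathbf x)^{1/2}$ for its dual, and $|\mathbf x|$ for the Euclidean norm. The operator norm induced by $\|\cdot\|$ is denoted by the same symbol. The matrix $\mathbf A=\mathbf M^{-1}\mathbf S$ is skew-adjoint in the energy inner product, so
$$\|\mathbf u(t)\|\le\mathcal K:=\|\mathbf u_0\|+\int_0^\infty\|\mathbf f(t')\|_*\,\mathrm dt' . \tag{2.2}$$
We assume that $\mathcal K$ is finite. We denote by $\boldsymbol\Pi_\lambda$ the spectral projector of $\mathbf A$ for the eigenvalues $i\xi$ with $|\xi|>\lambda$.

**Assumption 1.** We are given $\kappa\ge2$, $\omega>0$, and a symmetric preconditioner $\mathbf P=\operatorname{diag}(\mathbf P_1,\mathbf P_2)$ such that
$$\mathbf M\le\mathbf P\le\kappa\,\mathbf M,\qquad\|\mathbf A\|\le\omega .$$

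Any preconditioner with known spectral bounds can be scaled in this way.

### 2.2 Queries and complexity

A *query* consists in choosing a vector $\mathbf x$ and receiving $\mathbf M\mathbf x$, $\mathbf S\mathbf x$ and $\mathbf P^{-1}\mathbf x$. An *algorithm* is given $\mathbf u_0$, the block sizes, and the parameters $\kappa,\omega,\lambda,T,\delta$. It chooses each query, and finally its output, as an arbitrary deterministic function of these data and of the previous answers.

**Definition 1.** Let $0<\lambda\le\omega$. A problem (2.1) is *admissible* if Assumption 1 holds, $\mathbf f=\mathbf 0$, and $\|\boldsymbol\Pi_\lambda\mathbf u_0\|\le\delta\|\mathbf u_0\|$. The *complexity* $\mathcal N=\mathcal N(\kappa,\omega,\lambda,T,\delta)$ is the least $n$ for which some algorithm, on every admissible problem of every size, makes at most $n$ queries and returns a vector $\mathbf v$ with
$$\|\mathbf v-\mathbf u(T)\|\le2\delta\|\mathbf u_0\| .$$

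**Remark 1.** The model contains Runge–Kutta, multistep, exponential and all-at-once methods, combined with Krylov solvers preconditioned by $\mathbf P$ and with any form of warm start, deflation or recycling. For $\lambda=\omega$ there is no restriction on $\mathbf u_0$.

## 3 Time marching with a fixed number of inner iterations

We fix $0<\lambda\le\omega$, $T>0$, and an accuracy parameter $L\ge\max\{1,\log(\omega T)\}$, and we set
$$\Lambda=\max\{\lambda,\ \omega/L,\ L/T\}.$$
In Sections 3.1 and 3.2 we choose the unit of time so that $\Lambda=1$. This leaves $\omega T$, $\lambda T$ and $\mathcal K$ unchanged, and gives
$$\lambda\le1,\qquad\omega\le L,\qquad L\le T\le e^L. \tag{3.1}$$
The parameters of the scheme are
$$s=\lceil8L\rceil,\qquad\tau=\frac1{136\,s},\qquad N_t=\Bigl\lceil\frac{24\,T}{\tau}\Bigr\rceil,\qquad\gamma=\frac LT,\qquad\nu=\tau\gamma .$$
Here $\tau$ is the time step and $N_t$ is the number of steps. From (3.1) and $8L\le s\le9L$ we obtain
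$$\tau\omega\le\frac1{1088},\qquad e^{-L}\le\gamma\le1,\qquad\frac{e^{-L}}{1224}\le\nu\le\frac1{1088},\qquad4^{-s}\le e^{-11L}\le\frac\nu2 . \tag{3.2}$$

### 3.1 Construction of the scheme

#### 3.1.1 Inner iteration

Let $\mathbf B$ be the approximation of $\mathbf M^{-1}$ given by $k_0=\lceil4\sqrt\kappa\,\rceil$ steps of the Chebyshev iteration, with preconditioner $\mathbf P$ and zero initial guess. Applying $\mathbf B$ takes at most $2k_0$ queries. The standard estimate [19, Chapter 12] gives
$$\|\mathbf I-\mathbf B\mathbf M\|\le2\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{k_0}\le2e^{-8},\qquad\text{hence}\qquad\|(\mathbf B\mathbf M)^{-1}-\mathbf I\|\le10^{-3}. \tag{3.3}$$

#### 3.1.2 Prediction and dissipation

For $\operatorname{Re}\zeta>0$ we define
$$\Phi(\zeta)=\frac{\zeta}{1+\zeta}\Bigl(\frac{s\zeta}{1+s\zeta}\Bigr)^s,\qquad g(\zeta)=\frac{\Phi(\zeta)^2}{\Phi(1)^2},$$
$$D(\zeta)=\frac1{16\pi}\int_{\mathbb R}|\Phi(i\eta)|^2\,\frac{\zeta}{\zeta^2+\eta^2}\,\mathrm d\eta,\qquad Z(\zeta)=\zeta+D(\zeta).$$
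The function $g$ will describe the error of the initial guess, $Z/\tau$ the discrete time derivative, and $D$ its dissipative part. We have $|\Phi|\le1$ in the closed right half-plane and $\Phi(1)\ge1/(2e)$. Therefore
$$|g(\zeta)|\le30\,|\Phi(\zeta)|^2,\qquad1\le Z(1)\le\tfrac{17}{16}. \tag{3.4}$$

The next lemma shows that $D$ dominates the prediction error everywhere, and that $Z$ can be inverted on the segment
$$\Gamma=\{\gamma+i\xi:\ |\xi|\le16\}.$$

**Lemma 1.**

(a) For $\operatorname{Re}\zeta>0$ we have $\operatorname{Re}D(\zeta)\ge|\Phi(\zeta)|^2/16$.

(b) For each $z\in\Gamma$, the equation $Z(\zeta)=\tau z$ has a unique solution $\zeta(z)$ in the set
$$\mathcal D=\{\zeta:\ \nu/2\le\operatorname{Re}\zeta\le\nu,\ \ |\zeta|\le1/(4s)\}.$$
This solution depends continuously on $z$.

*Proof.* Set
$$I(\zeta)=\frac1\pi\int_{\mathbb R}\frac{|\Phi(i\eta)|^2}{|\zeta-i\eta|^2}\,\mathrm d\eta .$$
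The function $|\Phi(i\eta)|$ is even, and $\zeta/(\zeta^2+\eta^2)$ is the mean of $1/(\zeta-i\eta)$ and $1/(\zeta+i\eta)$. Using the Cauchy–Schwarz inequality for the last bound, we obtain
$$\operatorname{Re}D(\zeta)=\frac{I(\zeta)}{16}\operatorname{Re}\zeta,\qquad|D'(\zeta)|\le\frac{I(\zeta)}{16},\qquad|D(\zeta)|\le\frac{I(\zeta)}{16}\,|\zeta| . \tag{3.5}$$
In particular, $16\operatorname{Re}D$ is the Poisson integral of the boundary values of $|\Phi|^2$. The bounded analytic function $\Phi^2$ is the Poisson integral of its own boundary values, and (a) follows.

Now let $\zeta\in\mathcal D$. If $|\eta|\le1/(2s)$, then $|\Phi(i\eta)|^2\le4^{-s}$. Otherwise $|\zeta-i\eta|\ge|\eta|/2$ and $|\Phi(i\eta)|^2\le\eta^2/(1+\eta^2)$. By (3.2),
$$I(\zeta)\le\frac{4^{-s}}{\operatorname{Re}\zeta}+\frac4\pi\int_{\mathbb R}\frac{\mathrm d\eta}{1+\eta^2}\le5 .$$
By (3.5), the number $\tau z-D(\zeta)$ has real part in $[11\nu/16,\nu]$ and modulus at most $17\tau+5/(64s)\le1/(4s)$. Hence $\zeta\mapsto\tau z-D(\zeta)$ maps the closed convex set $\mathcal D$ into itself, with Lipschitz constant at most $5/16$. The contraction principle gives (b). ∎

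We use the variable $q$ for a delay of one step. It is related to $\zeta$ by
$$\zeta=\frac{1-q}{1+q},\qquad q=\frac{1-\zeta}{1+\zeta},$$
so that $|q|<1$ corresponds to $\operatorname{Re}\zeta>0$. Denoting the Laplace transform by a hat, we define real coefficients by the expansions
$$Z(\zeta)=\sum_{j\ge0}a_jq^j,\qquad g(\zeta)=\sum_{j\ge0}g_jq^j,\qquad\mathbf r(q):=\tau\Bigl(\mathbf M\mathbf u_0+\widehat{\mathbf f}\bigl(Z(\zeta)/\tau\bigr)\Bigr)=\sum_{j\ge0}\mathbf r^jq^j .$$
Note that $a_0=Z(1)$ and $g_0=1$. Since $\operatorname{Re}Z>0$, we have $\|\mathbf r(q)\|_*\le\tau\mathcal K$. If $\mathbf f=\mathbf 0$, then $\mathbf r^0=\tau\mathbf M\mathbf u_0$ and the other $\mathbf r^j$ vanish. A source adds integrals of $\mathbf f$ against scalar weights, which require no queries.

#### 3.1.3 Reconstruction

We introduce the low-pass kernel and its transfer function,
$$w(t)=\frac{\cos5t-\cos10t}{5\pi t^2}\,e^{-2t^2/L},\qquad\psi(z)=\int_{\mathbb R}w(t)e^{-zt}\,\mathrm dt .$$
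The first factor of $w$ is a de la Vallée Poussin kernel, of $L^1$ norm at most $3$. Its Fourier transform $\psi_0$ is the trapezoid that equals $1$ on $[-5,5]$ and vanishes outside $[-10,10]$. Consequently,
$$\int_{|t|\ge t_0}|w(t)|\,\mathrm dt\le3e^{-2t_0^2/L}\quad(t_0\ge0),\qquad\psi(z)=\sqrt{\frac L{8\pi}}\int_{\mathbb R}\psi_0(\eta)\,e^{L(z-i\eta)^2/8}\,\mathrm d\eta . \tag{3.6}$$
The second formula and the Gaussian tail bound give, for real $\xi$,
$$\begin{aligned}
&0\le\psi(i\xi)\le1, &&\quad |\psi(\gamma+i\xi)|\le e^{L/8}\,\psi(i\xi),\\
&1-\psi(i\xi)\le e^{-2L}\ \text{ if }|\xi|\le1, &&\quad \psi(i\xi)\le e^{-L(|\xi|-10)^2/8}\ \text{ if }|\xi|\ge10 .
\end{aligned} \tag{3.7}$$
Let $q(z)$ be the value of $q$ corresponding to $\zeta(z)$. The reconstruction weights are
$$c_n(t)=\frac1{2\pi i}\int_\Gamma e^{zt}\,\psi(z)\,q(z)^n\,\mathrm dz .$$
They are real by symmetry, and they do not depend on the matrices.

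> **Algorithm 1** (time marching with a fixed number of inner iterations).
>
> For $n=0,\dots,N_t-1$:
>
> 1. Compute the initial guess $\ \overline{\mathbf u}^n=-\sum_{j=1}^ng_j\mathbf u^{n-j}$.
> 2. Compute the residual $\ \mathbf d^n=\mathbf r^n+\tau\mathbf S\overline{\mathbf u}^n-\mathbf M\bigl(a_0\overline{\mathbf u}^n+\sum_{j=1}^na_j\mathbf u^{n-j}\bigr)$.
> 3. Set $\ \mathbf u^n=\overline{\mathbf u}^n+a_0^{-1}\mathbf B\mathbf d^n$.
>
> Return $\ \mathbf v(t)=\sum_{n<N_t}c_n(t)\,\mathbf u^n$ at the desired times $t\in[0,T]$.

### 3.2 Stability and accuracy

We first show that the inexact solves do not destabilize the recursion. No commutation between $\mathbf M$, $\mathbf P$ and $\mathbf S$ is assumed. Define
$$\mathbf R=a_0(\mathbf B^{-1}-\mathbf M)+\tau\mathbf S,\qquad\mathbf Q(\zeta)=Z(\zeta)\mathbf M-\tau\mathbf S+g(\zeta)\mathbf R .$$

**Lemma 2.** Let Assumption 1 hold. For $\operatorname{Re}\zeta>0$ and all $\mathbf x$,
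$$\|g(\zeta)\mathbf R\mathbf x\|_*\le\frac{|\Phi(\zeta)|^2}{16}\,\|\mathbf x\|,\qquad\|\mathbf Q(\zeta)^{-1}\mathbf x\|\le\frac{\|\mathbf x\|_*}{\operatorname{Re}\zeta}. \tag{3.8}$$
If the recursion of Algorithm 1 is continued for all $n$, then
$$\mathbf U(q):=\sum_{n\ge0}\mathbf u^nq^n=\mathbf Q(\zeta)^{-1}\mathbf r(q)\qquad\text{for }|q|<1. \tag{3.9}$$

*Proof.* By (3.2)–(3.4),
$$\|\mathbf M^{-1}\mathbf R\|\le\frac{17}{16}\cdot10^{-3}+\frac1{1088}\le\frac1{480}.$$
Together with (3.4), this gives the first inequality in (3.8). Since $\operatorname{Re}\mathbf x^*\mathbf S\mathbf x=0$, Lemma 1(a) yields
$$\operatorname{Re}\,\mathbf x^*\mathbf Q(\zeta)\mathbf x\ge\Bigl(\operatorname{Re}\zeta+\operatorname{Re}D(\zeta)-\frac{|\Phi(\zeta)|^2}{16}\Bigr)\|\mathbf x\|^2\ge\operatorname{Re}\zeta\,\|\mathbf x\|^2 ,$$
which implies the second inequality.

As formal power series, $\sum_n\overline{\mathbf u}^nq^n=(1-g)\mathbf U$. Steps 2 and 3 therefore read
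$$a_0\,g\,\mathbf B^{-1}\mathbf U=\mathbf r+(1-g)(\tau\mathbf S-a_0\mathbf M)\mathbf U-(Z-a_0)\mathbf M\mathbf U,$$
that is, $\mathbf Q\mathbf U=\mathbf r$. The constant coefficient of $\mathbf Q$ is the invertible matrix $a_0\mathbf B^{-1}$, so the formal solution is unique. It is thus the Taylor series of $\mathbf Q^{-1}\mathbf r$, which is analytic for $|q|<1$. ∎

We extend the solution $\mathbf u$ of (2.1) by zero to negative times. The next theorem states that the algorithm computes the low-pass filtered solution $w*\mathbf u$, without any regularity assumption on the data.

**Theorem 1.** Let Assumption 1 hold, and let $0<\lambda\le\omega$ and $L\ge\max\{1,\log(\omega T)\}$. Algorithm 1 makes at most
$$C\sqrt\kappa\,\bigl(\omega T+\lambda TL+L^2\bigr) \tag{3.10}$$
queries, and
$$\max_{0\le t\le T}\|\mathbf v(t)-(w*\mathbf u)(t)\|\le Ce^{-2L}\mathcal K . \tag{3.11}$$
If $\mathbf f=\mathbf 0$, then
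$$\|\mathbf v(T)-\mathbf u(T)\|\le\|\boldsymbol\Pi_\lambda\mathbf u_0\|+Ce^{-2L}\|\mathbf u_0\| . \tag{3.12}$$

*Proof.* Each step takes at most $2k_0+2$ queries. In the original unit of time,
$$N_t\le CL\Lambda T=C\max\{\lambda TL,\ \omega T,\ L^2\},$$
which proves (3.10).

On the line $\operatorname{Re}z=\gamma$, (2.2) and (3.2) give $\|\widehat{\mathbf u}(z)\|\le\mathcal K/\gamma\le e^L\mathcal K$. For $0\le t\le T$, Laplace inversion and the definition of $\mathbf v$ give
$$(w*\mathbf u)(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=\gamma}e^{zt}\psi(z)\,\widehat{\mathbf u}(z)\,\mathrm dz,\qquad\mathbf v(t)=\frac1{2\pi i}\int_\Gamma e^{zt}\psi(z)\sum_{n<N_t}\mathbf u^nq(z)^n\,\mathrm dz .$$
In both integrals $|e^{zt}\psi(z)|\le e^{9L/8}\psi(i\xi)$, where $\xi=\operatorname{Im}z$. We estimate three contributions to the difference.

- **Truncation of the contour.** By (3.7), the integral of $\psi(i\xi)$ over $|\xi|>16$ is at most $Ce^{-9L/2}$. This part of the first integral is therefore bounded by $Ce^{9L/8+L-9L/2}\mathcal K\le Ce^{-2L}\mathcal K$.

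- **Inexact solves.** Let $z\in\Gamma$, $\zeta=\zeta(z)$ and $q=q(z)$. Since $Z(\zeta)=\tau z$, we have
$$\mathbf Q(\zeta)=\tau(z\mathbf M-\mathbf S)+g(\zeta)\mathbf R,\qquad\mathbf r(q)=\tau(z\mathbf M-\mathbf S)\widehat{\mathbf u}(z).$$
By (3.9), $\mathbf U(q)-\widehat{\mathbf u}(z)=-\mathbf Q(\zeta)^{-1}g(\zeta)\mathbf R\,\widehat{\mathbf u}(z)$. As $\zeta\in\mathcal D$, we have $|\Phi(\zeta)|\le|s\zeta|^s\le4^{-s}\le\operatorname{Re}\zeta$. Then (3.8) and (3.2) give
$$\|\mathbf U(q)-\widehat{\mathbf u}(z)\|\le4^{-s}\|\widehat{\mathbf u}(z)\|\le e^{-10L}\mathcal K .$$

- **Truncation of the series.** On the circle $|q|=e^{-\nu/4}$ we have $\operatorname{Re}\zeta\ge\tanh(\nu/8)\ge\nu/9$. Lemma 2 and Cauchy's estimate give
$$\|\mathbf u^n\|\le\frac{9\tau\mathcal K}{\nu}\,e^{\nu n/4}\le9e^L\mathcal K\,e^{\nu n/4}.$$
For $z\in\Gamma$ we have $|q(z)|^2=1-4\operatorname{Re}\zeta(z)/|1+\zeta(z)|^2\le1-\nu$, so $|q(z)|\le e^{-\nu/2}$. Since $\nu N_t\ge24L$ and $1/\nu\le Ce^L$,
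$$\sum_{n\ge N_t}\|\mathbf u^n\|\,|q(z)|^n\le9e^L\mathcal K\,\frac{e^{-6L}}{1-e^{-\nu/4}}\le Ce^{-4L}\mathcal K .$$

Integration over $\Gamma$ multiplies the last two bounds by at most $Ce^{9L/8}$. This proves (3.11).

Finally, if $\mathbf f=\mathbf 0$, then
$$(w*\mathbf u)(T)=\psi(\mathbf A)\mathbf u(T)-\int_T^\infty w(t)\,e^{(T-t)\mathbf A}\mathbf u_0\,\mathrm dt .$$
By (3.6) and $T\ge L$, the integral has norm at most $3e^{-2L}\|\mathbf u_0\|$. By (3.7), $\lambda\le1$ and the spectral theorem,
$$\|(\mathbf I-\psi(\mathbf A))\mathbf u(T)\|\le e^{-2L}\|\mathbf u_0\|+\|\boldsymbol\Pi_\lambda\mathbf u_0\|.$$
Combining these bounds with (3.11) gives (3.12). ∎

### 3.3 Isogeometric multi-patch discretizations

We return to the original unit of time, in which the kernel is $w_\Lambda(t)=\Lambda w(\Lambda t)$. Consider either formulation of [1] on a fixed multi-patch domain, with fixed degree and quasi-uniform meshes of size $h$. Inverse and trace inequalities allow us to take $\omega$ proportional to $1/h$. Theorems 1 and 2 of [1] provide preconditioners with $\kappa$ independent of $h$, for the discontinuous and the continuous formulation respectively.

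We write $\mathrm W=(\mathrm E,\mathrm H)$ for the solution of (1.1) and $\mathrm W_h$ for the semi-discrete solution. We write $\mathrm V_h$ for the pair of discrete fields with coefficient vector $\mathbf v(T)$. Fields are measured in the $L^2$ norm weighted by $\epsilon$ and $\mu$, which agrees with $\|\cdot\|$ on discrete fields.

**Corollary 1.** Fix $T>0$ and $r\ge1$. Let Assumption 1 hold with $\omega$ proportional to $1/h$, let $\mathcal K$ be bounded independently of $h$, and let $\mathrm W\in H^{r+1}(0,2T;L^2)$. For sufficiently small $h$, Algorithm 1 with $L=r\log(\omega T)$ and $\lambda=\omega/L$ makes at most $C\sqrt\kappa\,\omega T$ queries, and
$$\|\mathrm V_h-\mathrm W(T)\|\le3\max_{0\le t\le2T}\|\mathrm W_h(t)-\mathrm W(t)\|+\mathcal O(h^r).$$
The constant $C$ in the number of queries is independent of $r$.

*Proof.* For small $h$ we have $L^2\le\omega T$. Hence $\Lambda=\omega/L$, and (3.10) gives the number of queries. By (3.11), $\mathrm V_h$ differs from $(w_\Lambda*\mathrm W_h)(T)$ by $\mathcal O(h^{2r})$.

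Let $\chi$ be a smooth function supported in $(0,2T)$ and equal to $1$ on $[T/2,3T/2]$. By (3.6),
$$\|(w_\Lambda*(\mathrm W_h-\chi\mathrm W))(T)\|\le3\max_{0\le t\le2T}\|\mathrm W_h(t)-\mathrm W(t)\|+\mathcal O\bigl(e^{-\Lambda^2T^2/(2L)}\bigr).$$
Fourier inversion, (3.7) and the Cauchy–Schwarz inequality give
$$\|(w_\Lambda*(\chi\mathrm W))(T)-\mathrm W(T)\|\le C\bigl(e^{-2L}+\Lambda^{-r-1/2}\bigr)\|\chi\mathrm W\|_{H^{r+1}(\mathbb R;L^2)} .$$
Since $\Lambda^{-1}=\mathcal O(h\log(1/h))$, all the remainders are $\mathcal O(h^r)$. ∎

### 3.4 Computational complexity

Besides queries, each step evaluates two convolution sums with scalar coefficients. The function $g$ is rational of degree $2s+2$. The function $D$ is rational of degree $s+1$, since it is obtained from the partial fraction splitting $\Phi(\zeta)\Phi(-\zeta)=8\,(D(\zeta)+D(-\zeta))$. Both sums therefore satisfy recurrences of length $\mathcal O(L)$, and only $\mathcal O(L)$ vectors need to be stored.

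For a system of order $N_{\mathrm{dof}}$, the recurrences cost $\mathcal O(LN_{\mathrm{dof}})$ operations per step. Fast convolution [20] reduces this to $\mathcal O(\log^2(2L)\,N_{\mathrm{dof}})$ on average. These costs depend neither on $\kappa$ nor on the spline degree $p$. For comparison, one product with an assembled spline mass matrix costs $\mathcal O(p^3N_{\mathrm{dof}})$ operations [1].

## 4 Lower bounds

All the systems in this section have $\mathbf P=\mathbf I$ and $\mathbf f=\mathbf 0$. We write $n=\mathcal N(\kappa,\omega,\lambda,T,\delta)$, which is finite by Theorem 1.

### 4.1 Reduction to linear combinations

We begin with a version of the resisting oracle argument of [14]. It shows that an algorithm gains nothing by leaving the span of the vectors that it has already seen.

**Lemma 3.** For every admissible problem with $\mathbf P=\mathbf I$ and $\mathbf u_0=(\mathbf e^0,\mathbf h^0)$, there exist vectors
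$$\begin{aligned}
\mathbf e^j&\in\operatorname{span}\{\mathbf e^0,\ \mathbf M_1\mathbf e^i,\ \mathbf C^\top\mathbf h^i:\ 1\le i<j\},\\
\mathbf h^j&\in\operatorname{span}\{\mathbf h^0,\ \mathbf M_2\mathbf h^i,\ \mathbf C\mathbf e^i:\ 1\le i<j\},
\end{aligned}\qquad j=1,\dots,n+1, \tag{4.1}$$
such that $\|(\mathbf e^{n+1},\mathbf h^{n+1})-\mathbf u(T)\|\le2\delta\|\mathbf u_0\|$.

*Proof.* We add $n+1$ auxiliary coordinates to each field. On these coordinates the mass matrix is the identity, and $\mathbf C$ and $\mathbf u_0$ vanish. The enlarged problem is admissible. It remains so after any orthogonal change of variables $\mathbf O=\operatorname{diag}(\mathbf O_1,\mathbf O_2)$ that fixes $\mathbf u_0$.

We run an optimal algorithm, which we may assume makes exactly $n$ queries, and we construct $\mathbf O$ during the run. At each stage, $\mathbf O_1$ and $\mathbf O_2$ are isometries defined on the spans of the electric and magnetic vectors seen so far. Initially they fix $\mathbf e^0$ and $\mathbf h^0$.

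When a vector is submitted, we take in each field its component orthogonal to the current domain. We map this component isometrically to a multiple of an unused auxiliary coordinate vector. We then apply the enlarged matrices to the image of the submitted vector. The answers are defined by extending $\mathbf O_1^{-1}$ and $\mathbf O_2^{-1}$ isometrically to the results. The ranges of $\mathbf O_1$ and $\mathbf O_2$ remain orthogonal to the unused coordinates, so the construction can continue.

We treat the output as the $(n+1)$-st submitted vector, and then complete $\mathbf O$ to an orthogonal matrix. The run coincides with the run on the transformed problem, so its output has the required accuracy. Let $(\mathbf e^j,\mathbf h^j)$ be the image of the $j$-th submitted vector, with the auxiliary coordinates deleted. Then (4.1) holds by induction, and deleting these coordinates does not increase the error. ∎

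The coefficients implicit in (4.1) may depend on the problem. If the problem is a direct sum, however, the same coefficients act on every summand.

### 4.2 A determinant inequality

Let $\alpha$ be the arcsine probability measure on $[1/\kappa,1]$, and set
$$\sigma_\kappa=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
Since $\kappa\ge2$, we have $\sigma_\kappa\le5/(2\sqrt\kappa)$. The measure $\alpha$ is the equilibrium measure of the interval. The classical formula for its logarithmic potential [21] gives
$$\int\log|x-z|\,\mathrm d\alpha(x)\ge\log\frac{1-1/\kappa}4\quad(z\in\mathbb C),\qquad\int\log x\,\mathrm d\alpha(x)=\log\frac{1-1/\kappa}4+\sigma_\kappa . \tag{4.2}$$

In the next lemma, $x$ stands for the scaled inverse of a scalar mass. The matrix $\boldsymbol\Psi$ represents a linear computation that multiplies by this mass $n$ times and tries to divide $k$ inputs by it. We denote the Frobenius norm by $\|\cdot\|_F$.

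**Lemma 4.** Let $\boldsymbol\Psi(x)=\boldsymbol\Psi_0+\mathbf Y(x\mathbf I-\mathbf G)^{-1}\mathbf X$ be a $k\times k$ matrix function, where $\boldsymbol\Psi_0,\mathbf X,\mathbf Y,\mathbf G$ are constant matrices and $\mathbf G$ is strictly lower triangular of order $n$. Then
$$\Bigl(\frac1k\int\|x\mathbf I-\boldsymbol\Psi(x)\|_F^2\,\mathrm d\alpha(x)\Bigr)^{1/2}\ge\frac18\,e^{-n\sigma_\kappa/k}.$$

*Proof.* By the Schur complement formula,
$$x^n\det\bigl(x\mathbf I-\boldsymbol\Psi(x)\bigr)=\det\begin{bmatrix}x\mathbf I-\mathbf G&-\mathbf X\\-\mathbf Y&x\mathbf I-\boldsymbol\Psi_0\end{bmatrix},$$
which is a monic polynomial of degree $n+k$. We apply the inequality in (4.2) to each of its linear factors, and the identity in (4.2) to $x^n$. This gives
$$\frac1k\int\log\bigl|\det\bigl(x\mathbf I-\boldsymbol\Psi(x)\bigr)\bigr|\,\mathrm d\alpha(x)\ge\log\frac{1-1/\kappa}4-\frac{n\sigma_\kappa}k\ge\log\frac18-\frac{n\sigma_\kappa}k .$$
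Every $k\times k$ matrix $\mathbf F$ satisfies $|\det\mathbf F|^{2/k}\le\|\mathbf F\|_F^2/k$, by the arithmetic–geometric mean inequality for its squared singular values. Jensen's inequality concludes the proof. ∎

### 4.3 The cost of accuracy

We now construct an evolution that contains about $\lambda T$ independent divisions by one mass.

**Theorem 2.** Let $\kappa\ge2$, $0<\lambda\le\omega$, $\lambda T\ge8\pi$ and $0<\delta<1/14400$. Then
$$\mathcal N(\kappa,\omega,\lambda,T,\delta)\ge\frac{\sqrt\kappa}5\,\Bigl\lfloor\frac{\lambda T}{8\pi}\Bigr\rfloor\,\log\frac1{14400\,\delta}.$$

*Proof.* Set $\ell=\lfloor\lambda T/(8\pi)\rfloor$ and $\rho=\sqrt\delta/6$. We choose the unit of time so that $T=2\pi$, which gives $\lambda\ge4\ell$. For the integers $\ell<j<3\ell$, define
$$\beta_j=1-\frac{|j-2\ell|}\ell,\qquad b_j=\sqrt{j\beta_j}.$$
Let $J=\{j:\beta_j\ge1/2\}$ and $k=\#J$, so that $k\ge\ell$.

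- **The building block.** For $x\in[1/\kappa,1]$, let $m=1/(\kappa x)$, which also lies in $[1/\kappa,1]$. We couple oscillators of frequencies $j$ to one electric unknown $y$ of mass $m$:
$$e_j'=jh_j,\qquad m\,y'=\sqrt{\rho/\kappa}\,\sum_jb_jh_j,\qquad h_j'=-je_j-\sqrt{\rho/\kappa}\;b_j\,y . \tag{4.3}$$
This system has the form (2.1), with $\mathbf M_1=\operatorname{diag}(\mathbf I,m)$ and $\mathbf M_2=\mathbf I$, so $\mathbf M\le\mathbf I\le\kappa\mathbf M$. Since $\sum_jb_j^2=2\ell^2$, we have $\|\mathbf A\|\le3\ell+\ell\sqrt{2\rho x}\le\lambda$. Hence every initial value is admissible.

- **The exact solution.** Given $\mathbf a\in\mathbb R^J$, extended by zero to the other indices, we take $e_j(0)=-a_j$ and $h_j(0)=y(0)=0$. Let $\varphi=\sum_jb_jh_j$. Then $h_j''+j^2h_j=-\rho xb_j\varphi$ and $h_j'(0)=ja_j$, so
$$h_j(t)=a_j\sin jt-\rho x\,\frac{b_j}j\int_0^t\sin\bigl(j(t-t')\bigr)\varphi(t')\,\mathrm dt' . \tag{4.4}$$
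It follows that $\varphi=\varphi_0-\rho x\,\mathcal V\varphi$, where $\varphi_0=\sum_jb_ja_j\sin jt$ and $\mathcal V$ is the causal convolution with
$$\sum_j\beta_j\sin jt=F_\ell(t)\sin2\ell t .$$
Here $F_\ell$ is the Fejér kernel, which is nonnegative and has integral $2\pi$ over $(0,2\pi)$. Thus $\mathcal V$ has norm at most $2\pi$ on $L^2(0,2\pi)$. As $2\pi\rho\le1/2$, we obtain
$$\|\varphi-\varphi_0\|_{L^2}\le4\pi\rho\,\|\varphi_0\|_{L^2}\le4\pi\rho\sqrt{3\pi\ell}\,|\mathbf a| .$$
At $t=2\pi$, formula (4.4) becomes
$$h_j(2\pi)=\pi\rho\beta_j\,x\,a_j+\rho x\,\frac{b_j}j\int_0^{2\pi}(\varphi-\varphi_0)(t)\sin jt\,\mathrm dt .$$
Define the $k\times k$ matrix $\boldsymbol\Theta(x)$ by $(\boldsymbol\Theta(x)\mathbf a)_j=h_j(2\pi)/(\pi\rho\beta_j)$ for $j\in J$. Bessel's inequality, $b_j/j\le\ell^{-1/2}$ and $\beta_j\ge1/2$ give
$$|\boldsymbol\Theta(x)\mathbf a-x\mathbf a|\le8\sqrt3\,\pi\rho\,|\mathbf a|\le44\rho\,|\mathbf a| . \tag{4.5}$$

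- **The direct sum.** By Carathéodory's theorem, there are finitely many nodes $x_i\in[1/\kappa,1]$ and positive weights $\alpha_i$ that integrate $x^{-2n},\dots,x^{-1},1,x,x^2$ exactly with respect to $\alpha$. For each node $x_i$ and each $l\in J$ we take one copy of (4.3), with $x=x_i$ and with $\mathbf a$ equal to $\sqrt{\alpha_i/k}$ times the $l$-th unit vector. The direct sum of these copies is admissible and has $\|\mathbf u_0\|=1$. We apply Lemma 3 to it, and fix a choice of the coefficients in (4.1).

- **The computed solution.** We apply the linear combinations with these coefficients to a single copy of (4.3), with arbitrary $x$ and $\mathbf a$. Let $\boldsymbol\Psi(x)\mathbf a$ be the vector of the entries $j\in J$ of $\mathbf h^{n+1}$, each divided by $\pi\rho\beta_j$.

  The mass $m$ enters this computation only through the $y$-entries $t_1,\dots,t_n$ of the vectors $\mathbf M_1\mathbf e^1,\dots,\mathbf M_1\mathbf e^n$. By induction, $\mathbf e^j$ and $\mathbf h^j$ are linear functions of $\mathbf a,t_1,\dots,t_{j-1}$, with coefficients independent of $x$. Moreover, $x\,t_j$ equals the $y$-entry of $\mathbf e^j$ divided by $\kappa$. Hence the vector $\mathbf t=(t_1,\dots,t_n)$ satisfies
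$$x\,\mathbf t=\mathbf G\mathbf t+\mathbf X\mathbf a,\qquad\boldsymbol\Psi(x)\mathbf a=\boldsymbol\Psi_0\mathbf a+\mathbf Y\mathbf t,$$
with constant matrices and with $\mathbf G$ strictly lower triangular. Thus $\boldsymbol\Psi$ has the form required in Lemma 4.

The error bound of Lemma 3, restricted to the magnetic entries with $j\in J$, gives
$$\Bigl(\frac1k\sum_i\alpha_i\,\|\boldsymbol\Psi(x_i)-\boldsymbol\Theta(x_i)\|_F^2\Bigr)^{1/2}\le\frac{4\delta}{\pi\rho}.$$
The entries of $\boldsymbol\Psi$ are polynomials of degree at most $n$ in $1/x$, so the quadrature rule is exact for $\|x\mathbf I-\boldsymbol\Psi(x)\|_F^2$. Lemma 4, (4.5) and the triangle inequality now yield
$$\frac18\,e^{-n\sigma_\kappa/k}\le44\rho+\frac{4\delta}{\pi\rho}\le15\sqrt\delta .$$
The claim follows by taking logarithms and using $k\ge\ell$ and $\sigma_\kappa\le5/(2\sqrt\kappa)$. ∎

### 4.4 The cost of the largest frequency

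The second lower bound shows that the factor $\sqrt\kappa$ multiplies the number of explicit time steps, even when the data have only a tail of size $\delta$ above the frequency $\lambda$.

**Theorem 3.** Let $\kappa\ge2$, $0<\lambda\le\omega$, $\lambda T\ge2\pi$ and $0<\delta\le1/4$. Then
$$\mathcal N(\kappa,\omega,\lambda,T,\delta)\ge\frac{\sqrt\kappa\,\omega T}{36}.$$

*Proof.* For $z\in[-1,1]$, consider the system
$$m(z)\,e'=\omega z\,h,\qquad h'=-\omega z\,e,\qquad m(z)=\frac1\kappa+\Bigl(1-\frac1\kappa\Bigr)z^2 . \tag{4.6}$$
Its frequency $\xi(z)=\omega z/\sqrt{m(z)}$ satisfies $|\xi(z)|\le\omega$, so Assumption 1 holds. If $e(0)=0$, then $h(T)=F(z)h(0)$, where $F(z)=\cos(T\xi(z))$.

Choose a continuous weight $W$ with $1\le W\le1/\delta$, equal to $1$ where $|\xi|\le\pi/T$ and to $1/\delta$ where $|\xi|\ge\lambda$. Let
$$d=\min_{\deg P\le2n}\ \max_{[-1,1]}\frac{|F-P|}W .$$
We claim that $d\le2\delta$, and we may assume $d>0$. By the characterization of best uniform approximations [22], there are finitely many points $z_i$ and real numbers $\theta_i$ such that
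$$\sum_i|\theta_i|\,W(z_i)=1,\qquad\sum_i\theta_i\,(F-P)(z_i)=d\quad\text{whenever }\deg P\le2n .$$
We take the direct sum of the systems (4.6) with $z=z_i$, $e_i(0)=0$ and $h_i(0)^2=|\theta_i|/W(z_i)$. Since $\sum_iW(z_i)^2h_i(0)^2=1$, we have $\|\mathbf u_0\|\le1$ and $\|\boldsymbol\Pi_\lambda\mathbf u_0\|\le\delta$. Adding one copy with $z=0$, we arrange that $\|\mathbf u_0\|=1$, so that the problem is admissible.

In (4.1), each product raises the degree in $z$ by at most two. Hence the $i$-th entry of $\mathbf h^{n+1}$ is $P(z_i)h_i(0)$, for one polynomial $P$ of degree at most $2n$. By the Cauchy–Schwarz inequality and Lemma 3,
$$d^2\le\sum_i\frac{|\theta_i|}{W(z_i)}\,|(F-P)(z_i)|^2\le(2\delta)^2,$$
which proves the claim.

There is thus a polynomial $P$ of degree at most $2n$ with $|F-P|\le2\delta W$. In particular $|P|\le3$ on $[-1,1]$. Let $z_*>0$ solve $\xi(z_*)=\pi/T$. Then $F(0)=1$ and $F(z_*)=-1$, so $P(0)-P(z_*)\ge2-4\delta\ge1$. Since $\pi/(\omega T)\le1/2$, the equation for $z_*$ gives
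$$z_*\le\frac{2\pi}{\sqrt{3\kappa}\,\omega T},\qquad\arcsin z_*\le\frac\pi2\,z_*\le\frac6{\sqrt\kappa\,\omega T}.$$
Bernstein's inequality bounds the derivative of the trigonometric polynomial $P(\sin\vartheta)$ by $3\cdot2n$. Therefore $1\le6n\arcsin z_*\le36n/(\sqrt\kappa\,\omega T)$. ∎

### 4.5 Optimal complexity

Combining the three theorems gives the main result.

**Theorem 4.** There exist absolute constants $c,C,\delta_0>0$ with the following property. If $\kappa\ge2$, $0<\lambda\le\omega$, $0<\delta\le\delta_0$ and
$$\log(\omega T)\le\log(1/\delta)\le\lambda T, \tag{4.7}$$
then the complexity of Definition 1 satisfies
$$c\,\sqrt\kappa\;T\bigl(\omega+\lambda\log(1/\delta)\bigr)\le\mathcal N(\kappa,\omega,\lambda,T,\delta)\le C\,\sqrt\kappa\;T\bigl(\omega+\lambda\log(1/\delta)\bigr).$$

*Proof.* Let $L=\log(1/\delta)$. On an admissible problem, the error in (3.12) is at most $(\delta+C\delta^2)\|\mathbf u_0\|$, which is at most $2\delta\|\mathbf u_0\|$ if $\delta_0$ is small. Since $L^2\le\lambda TL$, the upper bound follows from (3.10).

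If $\delta_0$ is small, we also have $\lambda T\ge L\ge8\pi$ and $\log(1/(14400\,\delta))\ge L/2$. The lower bound follows by averaging the bounds of Theorems 2 and 3. ∎

**Remark 2.** The first inequality in (4.7) asks that the tolerance be at most the reciprocal of $\omega T$, the order of the number of explicit steps. The second asks that the simulation cover at least $\log(1/\delta)/(2\pi)$ periods at the frequency $\lambda$. Theorems 1–3 do not need (4.7), but outside this range we do not claim that their bounds match.

Table 1 summarizes the result.

| Bandwidth of the data | $\omega T$ independent solves | Optimal number of queries |
|---|---|---|
| $\lambda=\omega$ (arbitrary data) | $\sqrt\kappa\,\omega T\log(1/\delta)$ | $\sqrt\kappa\,\omega T\log(1/\delta)$ |
| $\omega/\log(1/\delta)\le\lambda\le\omega$ | $\sqrt\kappa\,\omega T\log(1/\delta)$ | $\sqrt\kappa\,\lambda T\log(1/\delta)$ |
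| $\lambda\le\omega/\log(1/\delta)$ | $\sqrt\kappa\,\omega T\log(1/\delta)$ | $\sqrt\kappa\,\omega T$ |

*Table 1: Worst-case numbers of queries, up to absolute constants, under the assumptions of Theorem 4.*

## 5 Conclusions

We determined, up to absolute constants and under the assumptions of Theorem 4, the number of matrix and preconditioner applications needed to integrate a semi-discrete Maxwell-type system. For arbitrary data, solving every mass system from scratch to full accuracy has the optimal order of cost among deterministic black-box methods. For well resolved signals it does not: $\mathcal O(\omega T)$ steps with $\mathcal O(\sqrt\kappa)$ inner iterations each are enough, independently of the tolerance. In both regimes the cost is proportional to $\sqrt\kappa$, so in this model no time integrator can compensate for a poor mass preconditioner.

The upper bound applies to the multi-patch formulations and preconditioners of [1] as they stand. The lower bounds are worst-case statements over all systems (2.1). They do not exclude faster methods that use the entries or the tensor-product structure of particular spline matrices, and they do not cover randomized algorithms. The analysis assumes exact arithmetic, and the constants in Algorithm 1 were chosen for simple proofs and are large. We have not performed numerical experiments, and we do not claim a speed-up at the tolerances used in practice.
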